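\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\bw}{\bar\omega}

\begin{document}
\title{THE ADAPTIVE FAST MULTIPOLE METHOD AT LINEAR COST\\ WITHOUT ACCUMULATION OF ERRORS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
At a fixed expansion order, the adaptive fast multipole method (FMM) is known to cost $\Oh(N)$ for any distribution of $N$ particles. Each interaction is then accurate, but the errors in a row of the matrix add up. Raising the order uniformly to compensate destroys the linear complexity.

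We show that this loss can be avoided for every distribution. For kernels that are analytic away from the diagonal in a scale-invariant sense, in a fixed dimension $d$, we construct a variable-order black-box FMM that keeps a weighted \emph{sum} of the relative errors in each row and column below $\eps$. The weights are required to satisfy a Dini condition. The method takes $\Oh(N\log^d(1/\eps))$ operations in exact arithmetic, not counting the set-up of the tree and the orders. For the Coulomb kernel, the operator norm of the error is at most $\eps$ times the largest single matrix entry.

For deterministic methods that see the kernel only through its values, we prove that the Dini condition is necessary for linear cost, and that the factor $\log^d(1/\eps)$ is optimal when the weight decays at most polynomially. We also find the sharp constant in the number of well-separated pairs of an arbitrary octree.

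\section*{Key words}
Adaptive fast multipole method, variable order, linear complexity, fractal set, lower bound

\section{Introduction}

Many computations in particle simulation, potential theory and interpolation reduce to the sums
\begin{equation}\label{sum}
f_i=\sum_{j\ne i}K(x_i,x_j)\,\sigma_j,\qquad i=1,\dots,N,
\end{equation}
where $x_1,\dots,x_N$ are distinct points of $[0,1)^d$ and $N\ge2$. We write this as $f=A\sigma$, with $A_{ii}=0$. The fast multipole method \cite{GR,CGR} replaces $A$ by a matrix $\tA$ that is cheap to apply.

Whether the cost is linear for \emph{every} distribution of points is a delicate question, studied in \cite{NKLW,CK,Aluru}. Pouransari and Darve \cite{PD} proved that it is for a modified adaptive FMM with the usual interaction lists, and then studied the method on fractal sets. Their proof keeps the order $r$ of the expansions constant and leaves out the construction of the tree. With the black-box operators of \cite{FD} in three dimensions, it gives $\Oh(Nr^6)$ operations.

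What a constant order provides is accuracy for each entry separately. Let $w(x,y)$ be the local size of the kernel, for example $\|x-y\|^{-1}$ in the Coulomb case, and put
\[
e_{ij}=|\tA_{ij}-A_{ij}|/w(x_i,x_j).
\]
An order $r\sim\log(1/\eps)$ gives $e_{ij}\le\eps$. The error in $f_i$ is then bounded only by $\eps$ times the sum of the sizes of all the terms in \eqref{sum}. This can be far too large when the terms cancel, or when a linear system is to be solved. The usual remedy is to take $r\sim\log(N/\eps)$, and the cost is then no longer $\Oh(N)$.

Two lines of work reduce this extra cost. The first makes high orders cheaper. For the Laplace kernel and arbitrary distributions, Reif and Tate \cite{RT} obtain $\Oh(N\log^2p)$ operations in two dimensions and $\Oh(Np^2)$ in three, where $2^{-p}$ is the error relative to the total absolute charge. These bounds are still superlinear when $p\sim\log N$. The second is the variable-order method of Sauter \cite{Sauter}, developed in \cite{Tausch,BLM,BS,Borm}, which uses high orders on large clusters and low orders on small ones. It achieves linear cost for boundary element matrices, under regularity assumptions on the mesh or the cluster tree. We are not aware of such a result for arbitrary point sets.

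In this paper we prove one, and determine how strong it can be. Let $\|\cdot\|$ be the maximum norm, let $\rho_{ij}=\|x_i-x_j\|$, and let $\delta_i=\min_{j\neq i}\rho_{ij}$ be the local spacing. A \emph{weight} is a nonincreasing function $\omega:[1,\infty)\to(0,1]$. We ask that, for every $i$,
\begin{equation}\label{crit}
\sum_{j\ne i}\omega_{ij}\,e_{ij}\le\eps
\quad\text{and}\quad
\sum_{j\ne i}\omega_{ij}\,e_{ji}\le\eps,
\qquad\text{where}\quad
\omega_{ij}=\omega\Big(\frac{\rho_{ij}}{\delta_i}\Big)\,\omega\Big(\frac{\rho_{ij}}{\delta_j}\Big).
\end{equation}
The first inequality bounds the error in $f_i$ by $\eps\max_j|\sigma_j|\,w(x_i,x_j)/\omega_{ij}$, so a maximum takes the place of the sum. The more slowly $\omega$ decays, the stronger the requirement. The decisive property turns out to be the Dini condition
\begin{equation}\label{dini}
\int_1^\infty\omega(u)\,\frac{du}{u}<\infty .
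\end{equation}
It holds for $u^{-\tau}$ with any $\tau>0$, and even for $(1+\log u)^{-2}$.

In \S\ref{AFMM} we define the class of analytic kernels and describe the algorithm. The idea of varying the order is due to \cite{Sauter}. What is new is the rule for choosing it, which uses neither the level of a cell nor the number of its particles. It uses a count in which tightly clustered particles are discounted.

In \S\ref{linear} we prove the main result, Theorem~\ref{main}. Under \eqref{dini}, both $e_{ij}\le\eps$ and \eqref{crit} are achieved with $\Oh(N\log^d(1/\eps))$ operations, for every distribution and every kernel in the class. As in \cite{PD}, the set-up is not counted and rounding errors are ignored. Compared with \cite{PD}, the guarantee is stronger and the factor $r^6$ becomes $\Oh(r^3)$. A cost proportional to $N$ times the rank is familiar for $\mathcal H^2$-matrices on regular cluster trees \cite{BormBook}; here no regularity is needed. One step of the proof also lowers the bound $1909(N-1)$, which the argument of \cite{PD} gives for the number of M2L operations, to $242(N-1)$.

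In \S\ref{fractal} we derive operator norm bounds for singular kernels, spectral equivalence for Coulomb energy matrices, and convergence at linear cost on Cantor sets of large enough dimension. We also explain why a fixed order cannot give the operator norm bound.

In \S\ref{optimal} we prove lower bounds for deterministic black-box methods. Linear cost is impossible whenever \eqref{dini} fails, already on subsets of a Cantor set. For weights that decay at most polynomially, the dependence on $\eps$ is optimal. These bounds concern the whole class of kernels. Methods designed for one kernel, such as \cite{RT}, can have a better dependence on $\eps$.

\section{Adaptive Fast Multipole Method}\label{AFMM}

Throughout, $d\geq1$ is fixed, $|\cdot|$ is the Euclidean norm, and $0<\eps\le1/2$.

\begin{definition}[admissible kernel]
Let $0<\kappa\le1/4$ and let $w$ be a positive function. A kernel $K$, defined for $x\ne y$ in $\R^d$, is \emph{$(\kappa,w)$-admissible} if for all $x\neq y$ it extends holomorphically to the polydisc
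\[
\mathcal D(x,y)=\{(z,z')\in\mathbb C^d\times\mathbb C^d:\ \|z-x\|,\ \|z'-y\|<\kappa\|x-y\|\}
\]
and satisfies $|K(z,z')-K(x,y)|\le w(x,y)$ there.
\end{definition}

For small $\kappa$, the kernel $|x-y|^{-a}$ with $a>0$ is admissible with $w=\|x-y\|^{-a}$, and $\log|x-y|$ is admissible with $w=1$. Translation invariance is not assumed.

\begin{definition}[cells and blocks]
Fix an integer $s\ge1$.
\begin{itemize}
\item A \emph{cell} of level $l\geq 0$ is a half-open dyadic cube of side $2^{-l}$ that contains a particle. We write $l(P)$ for its level and $n(P)$ for its number of particles.
\item Two cells of the same level are \emph{near} if their integer coordinates differ by at most $s$ in every direction. In particular, each cell is near itself.
\item A \emph{block} is an ordered pair $(Q,Q')$ of cells of the same level that are not near, but whose dyadic parents are near.
\end{itemize}
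\end{definition}

The case $s=1$ gives the standard V-lists. Our algorithm uses $s=\lceil16/\kappa\rceil$. Near cells have near parents, and two distinct particles lie in cells that are not near at all sufficiently deep levels. Hence each pair $(x_i,x_j)$ with $i\ne j$ lies in exactly one block. If the cells of that block have side $h$, then
\begin{equation}\label{sep}
sh<\rho_{ij}<(2s+2)h .
\end{equation}
The reverse of a block is a block, and a cell is the first member of at most $V=(4s+2)^d$ blocks.

\begin{definition}[retained tree]
A cell is \emph{active} if it is a member of a block, and \emph{divided} if it contains at least two cells of the next level. The tree $T$ consists of the active and the divided cells, ordered by inclusion. Children and leaves will always refer to $T$.
\end{definition}

This removes long unbranched chains, as in \cite{Aluru,PD}. A node of $T$ has at most $2^d$ children, which partition its particles. Each leaf is active and holds a single particle. Let $\ell_j$ be the level of the leaf that holds $x_j$.

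Now assume \eqref{dini}. Then we can fix numbers
\[
\bw_k\ge\omega\big(\max(1,2^{k-2})\big)\quad(k\ge0)\qquad\text{with}\qquad S=\sum_{k\ge0}\bw_k<\infty .
\]
Applying \eqref{sep} to a block containing the leaf of $x_j$ gives $\delta_j<(2s+2)2^{-\ell_j}$. So if $(x_i,x_j)$ lies in a block of level $l$, then $\rho_{ij}/\delta_j\ge\max(1,2^{\ell_j-l-2})$. The same holds for $x_i$, and therefore
\begin{equation}\label{wbound}
\omega_{ij}\le\bw_{\ell_i-l}\,\bw_{\ell_j-l}.
\end{equation}

\begin{definition}[orders]
Let $p$ be the least integer with $p\ge d+1$ and $2^{2d+1-p}\max(1,VS)\le\eps$. For an active cell $Q$ put
\[
\nu(Q)=\sum_{x_j\in Q}\bw_{\ell_j-l(Q)},\qquad
b(Q)=\max_{(Q,Q')\text{ a block}}\big\lceil\log_2\big(1+\nu(Q)+\nu(Q')\big)\big\rceil .
\]
The \emph{order} of a node $P$ of $T$ is
\begin{equation}\label{order}
r(P)=\max\Big\{2p,\ \max_{Q\supseteq P,\ Q\text{ active}}\big[p+b(Q)-(d+1)(l(P)-l(Q))\big]\Big\}.
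\end{equation}
Let $t=(2p)^d$. A node is \emph{light} if $n(P)\le t$ and \emph{heavy} otherwise. A heavy node is \emph{raised} if $r(P)>2p$.
\end{definition}

Thus $\nu(Q)$ is the discounted number of particles in $Q$, and $b(Q)$ is the number of extra bits needed by the blocks of $Q$.

\begin{definition}[representative points]
For a light node $P$, let $Z(P)$ be its set of particles. For a heavy node, $Z(P)$ is a tensor grid in $P$ with $r(P)$ points per direction, defined from the bottom up. If $P$ has exactly one heavy child, and that child has the same order, then $P$ reuses the grid of the child. Otherwise $Z(P)$ is the Chebyshev grid of $P$. We write $I_P$ for tensor polynomial interpolation on $Z(P)$, and $L^P_z$, $z\in Z(P)$, for the Lagrange polynomials.
\end{definition}

The algorithm has three steps.
\begin{enumerate}
\item P2M and M2M. On a light node, the intensities $m_P$ are the given $\sigma_j$. On a heavy node,
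\[
m_P(z)=\sum_{P'\text{ child of }P}\ \sum_{z'\in Z(P')}L^P_z(z')\,m_{P'}(z'),\qquad z\in Z(P).
\]
\item M2L, M2P, P2L and P2P. For each block $(Q,Q')$ and each $z\in Z(Q)$, add $\sum_{z'\in Z(Q')}K(z,z')m_{Q'}(z')$ to the local value of $Q$ at $z$. The four operators correspond to the four combinations of heavy and light cells.
\item L2L and L2P. From the top down, interpolate the local values of each heavy node and add the result at the representative points of its children. In this step and the previous one, values sent to a light node are added directly to the outputs.
\end{enumerate}

Let $(x_i,x_j)$ lie in the block $(Q,Q')$. Let $P_1\subset\dots\subset P_m=Q$ be the heavy nodes that contain $x_i$ and are contained in $Q$, with $m=0$ if $Q$ is light. Define $\Lambda_ig=(I_{P_1}\cdots I_{P_m}g)(x_i)$, and define $\Lambda_j$ from $Q'$ in the same way. Induction over the tree shows that the algorithm applies the matrix
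\begin{equation}\label{entries}
\tA_{ij}=(\Lambda_i\otimes\Lambda_j)K,\qquad \tA_{ii}=0 .
\end{equation}

\begin{remark}
The \emph{set-up} consists of the tree, the blocks, the orders, and the one-dimensional nodes with their barycentric weights. It depends on neither $K$ nor $\sigma$. For $\omega(u)=u^{-\tau}$ one can take $\bw_k=2^{-\tau(k-2)}$. Then $\nu$ is found in one upward pass over $T$, $b$ in one pass over the blocks, and $r$ in one downward pass.
\end{remark}

\section{Proof of linear complexity}\label{linear}

We count exact arithmetic operations and kernel evaluations, each at unit cost.

\begin{theorem}\label{main}
Let $\omega$ be a weight satisfying \eqref{dini}, and let $0<\eps\le1/2$. For any $N$ distinct points in $[0,1)^d$, the algorithm of \S\ref{AFMM} applies $\tA$ to a vector, after the set-up, in
\[
\Oh\big(N\log^d(1/\eps)\big)
\]
operations. The implied constant depends only on $d$, $\kappa$ and $\omega$. For every $(\kappa,w)$-admissible kernel, $\tA$ satisfies \eqref{crit}, and $e_{ij}\le\eps$ for all $i\ne j$. If $K$ is symmetric, so is $\tA$.
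\end{theorem}

We treat the cost first and the error afterwards. The first lemma counts all four kinds of interaction at once.

\begin{lemma}[number of interactions]\label{count}
Let $s\ge1$ and $1\le t\le N$ be any integers, and put $\Gamma=(2s+1)^d(2^d+1)$ and $\hat n(P)=\min(n(P),t)$. Then
\begin{equation}\label{countineq}
\sum_{\text{blocks }(Q,Q')}\hat n(Q)\,\hat n(Q')\ \le\ \Gamma t(N-t)+t^2-N .
\end{equation}
In particular, there are at most $(\Gamma-1)(N-1)$ blocks. If $t$ is a fixed power of $2^d$, the ratio of the two sides of \eqref{countineq} tends to $1$ on uniform dyadic grids as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $U(P)$ be the sum of $\hat n$ over the cells of the next level inside $P$, and let $\Delta(P)=U(P)-\hat n(P)$. If $n(P)\le t$ then $\Delta(P)=0$. Otherwise $\hat n(P)=t$ and $t\le U(P)\le2^dt$. So $0\le\Delta\le(2^d-1)t$.

Let $\Phi_l$ be the sum of $\hat n(P)\hat n(P')$ over the ordered near pairs of level $l$. Choose $L$ so large that each cell of level $L$ holds one particle and is near only itself. Then $\Phi_0=t^2$ and $\Phi_L=N$. A pair of cells with near parents is either near or a block. Hence the blocks of level $l+1$ contribute $\sum U(P)U(P')-\Phi_{l+1}$, where the sum is over the near pairs of level $l$. Summing over $l<L$, the left side of \eqref{countineq} equals
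\[
t^2-N+\sum_{l<L}\ \sum_{(P,P')\text{ near, of level }l}\big(UU'-\hat n\hat n'\big),
\]
where primes denote values at $P'$. Each term satisfies
\[
UU'-\hat n\hat n'=\Delta\Delta'+\hat n\Delta'+\hat n'\Delta\le(2^d+1)\,t\,\frac{\Delta+\Delta'}2 .
\]
A cell is near at most $(2s+1)^d$ cells, so the double sum is at most $\Gamma t\sum_P\Delta(P)$. The last sum telescopes over the levels to $N-t$. This proves \eqref{countineq}, and $t=1$ gives the number of blocks.

Now take one particle at the center of each dyadic cube of a given level, and let $t$ be a power of $2^d$. On each level, either $\Delta=0$ for all cells, or $\hat n=t$ and $\Delta=(2^d-1)t$ for all cells. The bound on each term is then an equality. On the levels of the second kind, all but $\Oh(2^{(d-1)l})$ cells are near exactly $(2s+1)^d$ cells. The total loss is therefore $o(N)$.
\end{proof}

\begin{remark}
For $d=3$ and $s=1$ there are at most $242(N-1)$ blocks, counting both directions, and $242$ cannot be lowered. The blocks include all M2L operations of the extended tree of \cite{PD}. For $t>N$ the left side of \eqref{countineq} is $N^2-N$, so it is at most $\Gamma tN$ for every $t\geq1$. Finally, there are at most $N-1$ divided cells, so $T$ has $\Oh(N)$ nodes.
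\end{remark}

The Dini condition makes the raised nodes cheap.

\begin{lemma}[raised nodes]\label{raised}
$\displaystyle\sum_{P\text{ raised}}r(P)^{2d}=\Oh(N)$, uniformly in $\eps$.
\end{lemma}

\begin{proof}
A particle lies in at most one cell per level, so $\sum_Q\nu(Q)\le SN$. By Lemma~\ref{count},
\[
\sum_{Q\text{ active}}2^{b(Q)}\le2\sum_{\text{blocks }(Q,Q')}\big(1+\nu(Q)+\nu(Q')\big)\le2\Gamma N+4VSN .
\]
For a raised node $P$, choose $Q$ attaining the maximum in \eqref{order}. Put $k=l(P)-l(Q)$ and $m=b(Q)-(d+1)k$. Then $m>p$, so $r(P)=p+m<2m$ and $r(P)^{2d}\le C\,2^m$, where $C$ depends only on $d$. At most $2^{dk}$ cells lie $k$ levels below a given $Q$. The sum in the lemma is thus at most
\[
C\sum_Q2^{b(Q)}\sum_{k\ge0}2^{dk}\,2^{-(d+1)k}=\Oh(N).\qedhere
\]
\end{proof}

\begin{lemma}[M2L, M2P, P2L \& P2P]\label{step2}
Step 2 takes $\Oh(tN)$ operations.
\end{lemma}

\begin{proof}
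A block costs $\Oh(\#Z(Q)\cdot\#Z(Q'))$. A node that is not raised has $\min(n(P),t)$ representative points, and a raised node has $r(P)^d>t$. Blocks with no raised member therefore cost $\Oh(tN)$ by Lemma~\ref{count}. Charge every other block to a member with the larger number of representative points. That member is raised, and it receives at most $2V$ charges of size $\Oh(r(P)^{2d})$. Lemma~\ref{raised} bounds the total.
\end{proof}

\begin{lemma}[P2M, M2M, L2L \& L2P]\label{step13}
Steps 1 and 3 take $\Oh(tN)$ operations.
\end{lemma}

\begin{proof}
By the barycentric formula, the values of all $L^P_z$ at one point cost $\Oh(\#Z(P))$. So the transfer between a heavy node $P$ and a child $P'$ costs $\Oh(\#Z(P)\cdot\#Z(P'))$. A node lies on at most $2^d+1$ edges of $T$. Edges with a raised end therefore cost $\Oh(N)$, by the charging argument of Lemma~\ref{step2}. The remaining edges are of three kinds.
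\begin{itemize}
\item $P'$ is light. The cost is $\Oh(t\,n(P'))$. Light nodes with a heavy parent are disjoint, so the total is $\Oh(tN)$.
\item $P'$ is the only heavy child of $P$. Both have order $2p$, so they share a grid. The transfer is a vector addition of cost $\Oh(t)$, and there are $\Oh(N)$ edges.
\item $P'$ is one of several heavy children. The cost is $\Oh(t^2)$. The heavy nodes form a tree with at most $N/t$ leaves, so there are at most $2N/t$ such edges.\qedhere
\end{itemize}
\end{proof}

We turn to the error. Because grids are reused, we need an estimate for arbitrary interpolation nodes. The telescoping sum in its proof is standard for iterated interpolation; see \cite[\S4]{Borm}.

\begin{lemma}[iterated interpolation]\label{iter}
Let $x\in P_1\subset\dots\subset P_m$ be cells with sides $h_1<\dots<h_m=h$. Let $I_k$ be interpolation on a tensor grid in $P_k$ with $r_k\ge1$ points per direction, and put $\Lambda g=(I_1\cdots I_mg)(x)$. Then $\Lambda1=1$, and for every multi-index $\alpha\ne0$,
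\[
\big|\Lambda\,(z-x)^\alpha\big|\le(8h)^{|\alpha|}\sum_{k=1}^m\Big(\frac{h_k}{2h}\Big)^{r_k}.
\]
\end{lemma}

\begin{proof}
Translate $x$ to $0$. For a polynomial $g=\sum g_\alpha z^\alpha$ and $R\geq0$, put $\|g\|_R=\sum|g_\alpha|R^{|\alpha|}$. This is submultiplicative, and $\|g\|_0=|g(0)|$.

Consider one variable first. The nodes $\xi_0,\dots,\xi_{r_k-1}$ have modulus at most $h_k$. Extend this list by zeros. Newton's formula reads
\[
z^n=\sum_{j=0}^nc_j\prod_{i<j}(z-\xi_i),
\]
where $c_j$ is the sum of the $\binom nj$ monomials of degree $n-j$ in $\xi_0,\dots,\xi_j$. The $\|\cdot\|_R$-norms of the terms add up to at most
\[
\sum_j\binom njh_k^{n-j}(R+h_k)^j=(R+2h_k)^n .
\]
The interpolant consists of the terms with $j<r_k$. Multiplying $d$ such expansions, we see that $I_kz^\alpha$ and $(1-I_k)z^\alpha$ are complementary parts of a sum whose terms have total norm at most $(R+2h_k)^{|\alpha|}$. By linearity,
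\[
\|I_kg\|_R\le\|g\|_{R+2h_k},\qquad\|(1-I_k)g\|_R\le\|g\|_{R+2h_k}.
\]
Apply the identity $1-I_1\cdots I_m=\sum_kI_1\cdots I_{k-1}(1-I_k)$ to $z^\alpha$ and evaluate at $0$. The $k$th term vanishes if $|\alpha|<r_k$. Otherwise its modulus is at most
\[
(2h_1+\dots+2h_k)^{|\alpha|}\le(4h_k)^{|\alpha|}\le(8h)^{|\alpha|}\Big(\frac{h_k}{2h}\Big)^{r_k}.\qedhere
\]
\end{proof}

\begin{lemma}[error in a block]\label{blockerr}
If $(x_i,x_j)$ lies in the block $(Q,Q')$, then
\[
e_{ij}\le\frac{2^{2d+1-p}}{1+\nu(Q)+\nu(Q')}.
\]
\end{lemma}

\begin{proof}
Let $h$ be the side of $Q$, and put $\theta=2^{1-p}/(1+\nu(Q)+\nu(Q'))\le1$. A node $P$ lying $k\geq0$ levels below $Q$ contributes $2^{-(k+1)r(P)}$ to the sum in Lemma~\ref{iter}. By \eqref{order} and $2p\ge d+2$,
\[
(k+1)\,r(P)\ge\big(p+b(Q)-(d+1)k\big)+2pk\ge p+b(Q)+k .
\]
That sum is therefore at most $2^{1-p-b(Q)}\le\theta$. Hence $|\Lambda_i(z-x_i)^\alpha|\le\theta\,(8h)^{|\alpha|}$ for $\alpha\ne0$. This is trivially true if $Q$ is light, and the same bound holds for $\Lambda_j$.

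Expand $K$ in its Taylor series at $(x_i,x_j)$. By \eqref{sep}, $\kappa\rho_{ij}>16h$. So the series converges on $Q\times Q'$, and \eqref{entries} can be evaluated term by term. The constant term gives $A_{ij}$. By Cauchy's estimate, the coefficient of index $(\alpha,\beta)\ne0$ has modulus at most $w(x_i,x_j)(16h)^{-|\alpha|-|\beta|}$. Consequently
\[
e_{ij}\le\theta\sum_{\alpha,\beta}2^{-|\alpha|-|\beta|}=4^d\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $p=\Oh(\log(1/\eps))$, Lemmas~\ref{step2} and~\ref{step13} give the cost. Put $\eps'=2^{2d+1-p}$. Lemma~\ref{blockerr} gives $e_{ij}\le\eps'\le\eps$. Now fix $i$, and group the indices $j$ by blocks. By \eqref{wbound} and Lemma~\ref{blockerr},
\[
\sum_{j\ne i}\omega_{ij}e_{ij}
\le\sum_{\substack{\text{blocks }(Q,Q')\\x_i\in Q}}\bw_{\ell_i-l(Q)}\;\frac{\eps'\,\nu(Q')}{1+\nu(Q)+\nu(Q')}
\le\eps'VS\le\eps .
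\]
The bound in Lemma~\ref{blockerr} is symmetric in $i$ and $j$, so the same computation applies to columns. The statement on symmetry follows from \eqref{entries}.
\end{proof}

\begin{remark}
A reused grid may fill only a small part of its cell, which is undesirable in floating-point arithmetic. One can give every heavy node its own Chebyshev grid instead. The error analysis is unchanged. The cost becomes $\Oh(N\log^{d+1}(1/\eps))$, since a transfer between tensor grids of order $r$ can be done one direction at a time in $\Oh(r^{d+1})$ operations.
\end{remark}

\section{FMM and fractal sets}\label{fractal}

For singular kernels, the weight can be absorbed into a diagonal scaling. Below, $\|\cdot\|_{\rm op}$ is any of the operator norms induced by $\ell^1$, $\ell^2$ and $\ell^\infty$.

\begin{corollary}[operator norm]\label{opnorm}
Let $K$ be $(\kappa,w)$-admissible with $w=\|x-y\|^{-a}$ and $a>0$, and let $D=\operatorname{diag}(\delta_i^{a/2})$. For any distribution of points, a matrix $\tA$ with
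\[
\|D(\tA-A)D\|_{\rm op}\le\eps,\qquad\text{and hence}\qquad\|\tA-A\|_{\rm op}\le\eps\,(\min_i\delta_i)^{-a},
\]
can be applied in $\Oh(N\log^d(1/\eps))$ operations after the set-up. For $K=|x-y|^{-a}$, one obtains $\|\tA-A\|_{\rm op}\le\eps\max_{i,j}|A_{ij}|$ within the same cost bound.
\end{corollary}

\begin{proof}
Take $\omega(u)=u^{-a/2}$. Then $\omega_{ij}e_{ij}=(\delta_i\delta_j)^{a/2}|\tA_{ij}-A_{ij}|$, so \eqref{crit} bounds the $\ell^\infty$ and $\ell^1$ operator norms of $D(\tA-A)D$. The $\ell^2$ norm is at most their geometric mean. For the last claim, note that $\max|A_{ij}|\ge(\sqrt d\,\min_i\delta_i)^{-a}$, and replace $\eps$ by $d^{-a/2}\eps$.
\end{proof}

\begin{corollary}[Coulomb energy]\label{energy}
Let $d=3$ and $K=1/|x-y|$. Let $B=A+\operatorname{diag}(1/R_i)$ be the energy matrix of uniformly charged spheres with centers $x_i$ and radii $0<R_i\le\delta_i/4$. Put $\widetilde B=\tA+\operatorname{diag}(1/R_i)$, with $\tA$ as in Corollary~\ref{opnorm}. Then
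\[
(1-\eps)\,\sigma^TB\sigma\le\sigma^T\widetilde B\sigma\le(1+\eps)\,\sigma^TB\sigma\qquad\text{for all }\sigma\in\R^N .
\]
\end{corollary}

\begin{proof}
We use Onsager's argument \cite{Onsager}. The balls with centers $x_i$ and radii $\delta_i/2$ have disjoint interiors. By Newton's theorem, $A+\operatorname{diag}(2/\delta_i)$ is the matrix of Coulomb energies of uniform unit charges on their boundaries, so it is positive semidefinite. Hence $\sigma^TB\sigma\ge2\sum_i\sigma_i^2/\delta_i$. Corollary~\ref{opnorm} with $a=1$ gives $|\sigma^T(\tA-A)\sigma|\le\eps\sum_i\sigma_i^2/\delta_i$.
\end{proof}

Thus the energy of every charge vector is obtained to relative accuracy $\eps$, at a cost that does not depend on the condition number of $B$.

\begin{example}[generalized Cantor sets]
Let $\mathcal C_\gamma$ be obtained from $[0,1]$ by repeatedly removing the middle fraction $\gamma$ of each interval. The set $\mathcal C_\gamma^3$, used as a benchmark in \cite{PD}, has dimension $d_H=3\log2/\log\frac2{1-\gamma}$. Place a particle at the lower corner of each of the $N=8^k$ cubes of stage $k$. Then $\delta_i\ge(\frac{1-\gamma}2)^k=N^{-1/d_H}$. For a kernel as in Corollary~\ref{opnorm} and intensities $|\sigma_j|\le1/N$, we get
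\[
\max_i|(\tA\sigma)_i-f_i|\le\eps\,N^{a/d_H-1}.
\]
When $d_H>a$, the error tends to zero as $N\to\infty$ while the work per particle stays bounded. The bound on the work is independent of $\gamma$.
\end{example}

\begin{remark}
A better analysis of the fixed-order FMM could not give Corollary~\ref{opnorm}. Take the Coulomb kernel on uniform dyadic grids in three dimensions, and fix one block $(Q,Q')$. The singular values of this block of $A/N$ converge to those of the integral operator with kernel $1/|x-y|$ on $Q\times Q'$. That operator has infinite rank, because the functions $1/|\cdot-y|$ for distinct $y\in Q'$ are linearly independent on $Q$. An approximation of bounded rank on the block therefore has error $\Omega(N)$ in the $\ell^2$ operator norm. Corollary~\ref{opnorm} gives $\eps N^{1/3}$.
\end{remark}

\section{Optimality of the FMM parameters}\label{optimal}

We now show that the hypothesis on $\omega$ and the dependence on $\eps$ are both forced. A \emph{black-box procedure} is given the points, evaluates the kernel at adaptively chosen real pairs $u\neq v$, and returns a matrix $\tA$. It is deterministic, and only its kernel evaluations are counted.

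\begin{theorem}\label{lower}
There is $\kappa_d>0$ such that the following holds for $\kappa\le\kappa_d$, $a\ge0$ and $w=\|x-y\|^{-a}$. Consider a black-box procedure that achieves \eqref{crit} for every $(\kappa,w)$-admissible kernel.
\begin{enumerate}
\item[(i)] Suppose that \eqref{dini} fails. For each $m\ge1$ there is a set of $N\ge2^m$ points on which the procedure needs $\Omega(mN)$ evaluations, with a constant depending only on $d$. For $\omega\equiv1$, this gives $\Omega(N\log^*N)$ evaluations for infinitely many $N$, where $\log^*$ is the iterated logarithm.
\item[(ii)] Suppose that $\omega(u)\ge c_0u^{-\tau}$ for some $c_0,\tau>0$. For all sufficiently small $\eps$ and all $N\ge\log^d(1/\eps)$, there is a set of $N$ points on which the procedure needs $\Omega(N\log^d(1/\eps))$ evaluations.
\end{enumerate}
\end{theorem}

The proof follows the adversary method of information-based complexity \cite{TWW}, with Blaschke factors as in classical arguments for analytic functions. Run the procedure on the zero kernel, and call the $M$ pairs at which it evaluates the \emph{queries}. If $M$ is too small, we construct a sizeable kernel that vanishes at all of them. In this section, $C$ denotes positive constants depending only on $d$ and $a$.

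Let $q(z)=z_1^2+\dots+z_d^2$, and let $\mathcal D$ be the union of all the polydiscs $\mathcal D(x,y)$. For $(z,z')\in\mathcal D(x,y)$ and $u\in\R^d$, both $|q(z-u)-q(x-u)|$ and $|q(z-z')-q(x-y)|$ are small: they are $\Oh\big(\kappa(|x-u|^2+|x-y|^2)\big)$ and $\Oh(\kappa|x-y|^2)$, respectively. We can therefore choose $\kappa_d$ so that, for all $\mu\ge0$ and $u\in\R^d$,
\begin{equation}\label{close}
\begin{gathered}
q(z-z')\quad\text{and}\quad\mu^2+q(z-u)+q(z-z')\\
\text{are within relative error $1/20$ of their values at $(x,y)$.}
\end{gathered}
\end{equation}

\begin{lemma}[invisible kernels]\label{fool}
Let $H$ be a real rational function that is holomorphic on $\mathcal D$, satisfies $|H|\le1$ there, and vanishes at every query. Then $\sum_{j\ne i}\omega_{ij}|H(x_i,x_j)|\le C\eps$ for every $i$.
\end{lemma}

\begin{proof}
Put $K=2^{-a-1}q(z-z')^{-a/2}H$. By \eqref{close}, $|K|\le w(x,y)/2$ on $\mathcal D(x,y)$, so $K$ and $-K$ are admissible. The procedure returns the same matrix for both, since it sees only zeros. Adding the two row bounds in \eqref{crit} gives $\sum_j\omega_{ij}|K(x_i,x_j)|/w(x_i,x_j)\le\eps$. At real points, $|K|/w\ge2^{-a-1}d^{-a/2}|H|$.
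\end{proof}

\begin{definition}[window and influence]
For $c\in\R^d$ and $\lambda>0$, the \emph{window} $W(c,\lambda)$ is the set of real pairs $(x,y)$ with $\|x-c\|\le\lambda$ and $\lambda/2\le\|x-y\|\le3\lambda$. The \emph{influence} of a query $(u,v)$ on this window is
\[
\chi=\frac{\lambda^2\mu^2}{(\lambda^2+\mu^2+|u-c|^2)^2},\qquad\text{where }\mu=|u-v|.
\]
\end{definition}

\begin{lemma}[queries of small influence]\label{damp}
There is $\chi_0>0$, depending only on $d$, with the following property. If a query has influence $\chi\le\chi_0$ on a window, then there is a real rational function $\phi$ that vanishes at the query, is holomorphic with $|\phi|\le1$ on $\mathcal D$, and satisfies $\phi\ge e^{-\chi/\chi_0}$ on the window.
\end{lemma}

\begin{proof}
Put
\[
F=\frac{\big(\mu^2+q(z-u)+q(z-z')\big)^2}{\mu^2\,q(z-z')},\qquad\phi=\frac{F-4}{F+4}.
\]
By \eqref{close}, $\operatorname{Re}F>0$ on $\mathcal D$, so $|\phi|\le1$ there. Also $F(u,v)=4$. On the window we have $|u-c|^2\le2|x-u|^2+2d\lambda^2$ and $\lambda^2/4\le|x-y|^2\le9d\lambda^2$. Hence $0<1/F\le C_1\chi$, with $C_1$ depending only on $d$, and $\phi\ge1-8C_1\chi$. Take $\chi_0=1/(16C_1)$, and use $1-y\ge e^{-2y}$ for $0\le y\le1/2$.
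\end{proof}

\subsection{Necessity of the Dini condition}

\begin{proof}[Proof of Theorem~\ref{lower}(i)]
\emph{The points.} For even integers $L_1,\dots,L_m\geq2$, to be chosen below, define subsets of the first coordinate axis by
\[
X_0=\{0\},\qquad X_k=\bigcup_{l=1}^{L_k}4^{-l}(1+X_{k-1}).
\]
Each element of $X_k$ is a sum of exactly $k$ distinct negative powers of $4$. So $X_k\subset\frac13\mathcal C_{1/2}\subset[0,\frac13]$, and $X_k$ has $n_k=L_1\cdots L_k$ elements. The particles are the $N=n_m$ points of $X_m$.

The recursion splits $X_m$ into nested \emph{clusters}. A cluster $c'+\lambda'X_{k+1}$ splits into the siblings $c+\lambda X_k$, where $\lambda=4^{-l}\lambda'$, $c=c'+\lambda$ and $1\le l\le L_{k+1}$. We call $k$ the height and $l$ the index of such a cluster, and we attach to it the window $W(c,\lambda)$. We consider the heights $0\le k<m$. If $x$ is in this cluster and $y$ is in a sibling of larger index, then $y\in c'+[0,\lambda/3]$. Therefore
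\begin{equation}\label{sib}
2\lambda/3\le x-y\le4\lambda/3\quad\text{and}\quad(x,y)\in W(c,\lambda).
\end{equation}

Two sums of distinct powers of $4$ differ by at least $2/3$ of their largest unshared term. We use this twice. First, distinct clusters with the same $\lambda$ have values of $c$ at least $2\lambda/3$ apart, since all terms of $c$ are at least $\lambda$. Second, all particles have the same number of terms, so each particle has a term that any other given particle lacks. For $x_i$ in the cluster $c+\lambda X_k$, this gives
\begin{equation}\label{iso}
\delta_i\ge\lambda\zeta_k,\qquad\text{where }\zeta_k=\tfrac23\,4^{-(L_1+\dots+L_k)}.
\end{equation}

\emph{A poorly sampled cluster.} By the separation of the values of $c$, the total influence of one query on the clusters with a given $\lambda$ is at most a constant times
\[
\frac{\lambda+\mu}{\lambda}\cdot\frac{\lambda^2\mu^2}{(\lambda+\mu)^4}=\frac{\lambda\mu^2}{(\lambda+\mu)^3}.
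\]
Summing over the powers $\lambda$ of $4$, its total influence on all clusters is at most an absolute constant $C_2$.

Define the \emph{load} of a cluster as the sum of $\chi/\chi_0$ over all queries. The loads add up to at most $C_2M/\chi_0$. Call a cluster of height $k$ \emph{early} if its index is at most $L_{k+1}/2$. The sizes of the early clusters add up to $mN/2$. Suppose that
\begin{equation}\label{few}
M<\chi_0\,mN/(2C_2).
\end{equation}
Then some early cluster $c+\lambda X_k$ has load less than its size $n_k$.

\emph{The kernel.} Call a query \emph{strong} if its influence on this cluster exceeds $\chi_0$. There are fewer than $n_k$ strong queries. By \eqref{iso}, the open balls of radius $\lambda\zeta_k/2$ around the particles of the cluster are disjoint. So the cluster contains a particle $x_i$ with $|x_i-u|\ge\lambda\zeta_k/2$ for every strong query $(u,v)$. To each strong query assign the factor
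\[
\psi=\frac14\cdot\frac{q(z-u)}{q(z-u)+q(z-z')}=\frac14\Big(1-\frac{q(z-z')}{q(z-u)+q(z-z')}\Big).
\]
It vanishes at the query, and $|\psi|\le1$ on $\mathcal D$ by \eqref{close}. By \eqref{sib}, $\psi(x_i,x_j)\ge\zeta_k^2/36$ whenever $x_j$ is in a sibling of larger index. To every other query assign the factor $\phi$ of Lemma~\ref{damp}. Let $H$ be the product of all these factors. For the same $x_j$,
\[
H(x_i,x_j)\ge(\zeta_k^2/36)^{n_k}e^{-n_k}\ge(\zeta_k/10)^{2n_k}.
\]
Take one $x_j$ from each of the next $L_{k+1}/2$ siblings. For the $g$th of these, $\rho_{ij}\le2\lambda$ and $\delta_j\ge4^{-g}\lambda\zeta_k$. Lemma~\ref{fool} now gives
\begin{equation}\label{contra}
(\zeta_k/10)^{2n_k}\;\omega(2/\zeta_k)\sum_{g=1}^{L_{k+1}/2}\omega(2\cdot4^g/\zeta_k)\le C .
\end{equation}
The numbers $\zeta_k$ and $n_k$ depend only on $L_1,\dots,L_k$. Since \eqref{dini} fails, the sum tends to infinity with $L_{k+1}$. We can therefore choose $L_1,L_2,\dots$ in turn so that \eqref{contra} is false for every $k$. Then \eqref{few} is impossible, and $M=\Omega(mN)$.

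For $\omega\equiv1$ it suffices to take $L_{k+1}=\Oh((10/\zeta_k)^{2n_k})$. Since $L_1+\dots+L_k\le n_k$, this gives $n_{k+1}\le\exp(Cn_k^2)$, and so $m=\Omega(\log^*N)$.
\end{proof}

\subsection{Dependence on the accuracy}

\begin{proof}[Proof of Theorem~\ref{lower}(ii)]
Let $n=\lfloor c_1\log(1/\eps)\rfloor$, where $c_1\le1/2$ is a small constant, and let $J=\lfloor N/(2n^d)\rfloor\ge1$. Put $G=\{0,1/n,\dots,(n-1)/n\}^d$ and $G'=G+(2,0,\dots,0)$. Fix $J$ distinct centers $c$ in $(0,1)^d$, and place a group of particles $c+\lambda(G\cup G')$ at each of them. Put any remaining particles at other fixed points. When $\lambda$ is small, $\delta_i=\lambda/n$ within the groups. A pair in $(c+\lambda G)\times(c+\lambda G')$ then lies in $W(c,\lambda)$ and has $\omega_{ij}\ge\omega(3n)^2$.

Suppose that $M<Jn^{2d}$. Attach a query to a group if its influence on $W(c,\lambda)$ exceeds $\chi_0/(Jn^{2d})$. Since $\chi\le\lambda^2/|u-c|^2$, we can fix $\lambda$ in advance so small that no query is attached to two groups. Some group then has fewer than $n^{2d}$ attached queries. Let $H_0$ be the product of the factors of Lemma~\ref{damp} for all the other queries. It is at least $1/e$ on the window of this group.

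Use the coordinates $\xi=(z-c)/\lambda$ and $\xi'=(z'-c)/\lambda$. By counting dimensions, there is a nonzero real polynomial $\Pi(\xi,\xi')$, of degree less than $n$ in each of its $2d$ variables, that vanishes at the attached queries. Normalize it so that $\max|\Pi|=1$ on $G\times G'$. For $n$ nodes of spacing $1/n$ in $[0,3]$, the moduli of the Lagrange polynomials at $y\in\mathbb C$ add up to at most
\[
\frac{(2n)^{n-1}(|y|+3)^{n-1}}{(n-1)!}\le\big(2e(|y|+3)\big)^n .
\]
Hence $|\Pi|\le\big(C(1+\|\xi\|+\|\xi'\|)\big)^{2dn}$ everywhere.

Put $F_0=1+q(\xi)+q(\xi-\xi')$. By \eqref{close}, $|F_0|\ge(1+\|\xi\|+\|\xi'\|)^2/C$ on $\mathcal D$, while $F_0\le C$ on $G\times G'$. For a suitable constant $C_3$ depending only on $d$, the function
\[
H=H_0\,\Pi\,(C_3F_0)^{-dn}
\]
therefore satisfies the hypotheses of Lemma~\ref{fool}. It has modulus at least $C^{-n}$ at some pair of particles of the group. We conclude that $C^{-n}\omega(3n)^2\le C\eps$. Since $\omega(3n)\ge c_0(3n)^{-\tau}$, this is false when $c_1$ and $\eps$ are small enough. Thus $M\ge Jn^{2d}\ge Nn^d/4$.
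\end{proof}

\section{Conclusion}

For admissible kernels and any distribution of points, the adaptive FMM can control weighted sums of errors, and not only individual errors, at linear cost. For the kernel classes of Theorem~\ref{lower}, a deterministic black-box method can do this exactly when the weight satisfies the Dini condition. If the weight also decays at most polynomially, the worst-case cost is $\Theta(N\log^d(1/\eps))$ for small $\eps$ and $N\ge\log^d(1/\eps)$.

Our upper bound excludes the set-up and assumes exact arithmetic. It also uses a larger separation parameter than practical codes do, and we have not tested the method numerically. We have not determined the exact cost of the unweighted criterion $\omega\equiv1$, nor whether it can be met in linear time for a single kernel such as $\log|x-y|$.

\begin{thebibliography}{99}

\bibitem{Aluru} S.~Aluru. Greengard's $N$-body algorithm is not order $N$. \emph{SIAM J. Sci. Comput.}, 17:773--776, 1996.

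\bibitem{BormBook} S.~B\"orm. \emph{Efficient Numerical Methods for Non-local Operators}. European Mathematical Society, 2010.

\bibitem{Borm} S.~B\"orm. On iterated interpolation. arXiv:2109.04330, 2021.

\bibitem{BLM} S.~B\"orm, M.~L\"ohndorf, and J.~M. Melenk. Approximation of integral operators by variable-order interpolation. \emph{Numer. Math.}, 99:605--643, 2005.

\bibitem{BS} S.~B\"orm and S.~A. Sauter. BEM with linear complexity for the classical boundary integral operators. \emph{Math. Comp.}, 74:1139--1177, 2005.

\bibitem{CK} P.~B. Callahan and S.~R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{J. ACM}, 42:67--90, 1995.

\bibitem{CGR} J.~Carrier, L.~Greengard, and V.~Rokhlin. A fast adaptive multipole algorithm for particle simulations. \emph{SIAM J. Sci. Stat. Comput.}, 9:669--686, 1988.

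\bibitem{FD} W.~Fong and E.~Darve. The black-box fast multipole method. \emph{J. Comput. Phys.}, 228:8712--8725, 2009.

\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.}, 73:325--348, 1987.

\bibitem{NKLW} K.~Nabors, F.~T. Korsmeyer, F.~T. Leighton, and J.~White. Preconditioned, adaptive, multipole-accelerated iterative methods for three-dimensional first-kind integral equations of potential theory. \emph{SIAM J. Sci. Comput.}, 15:713--735, 1994.

\bibitem{Onsager} L.~Onsager. Electrostatic interaction of molecules. \emph{J. Phys. Chem.}, 43:189--196, 1939.

\bibitem{PD} H.~Pouransari and E.~Darve. Optimizing the adaptive fast multipole method for fractal sets. arXiv:1508.02666, 2015.

\bibitem{RT} J.~H. Reif and S.~R. Tate. $N$-body simulation I: Fast algorithms for potential field evaluation and Trummer's problem. Technical report, University of North Texas, 1996.

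\bibitem{Sauter} S.~A. Sauter. Variable order panel clustering. \emph{Computing}, 64:223--261, 2000.

\bibitem{Tausch} J.~Tausch. The variable order fast multipole method for boundary integral equations of the second kind. \emph{Computing}, 72:267--291, 2004.

\bibitem{TWW} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.

\end{thebibliography}

\end{document}
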